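\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\title{Convergence Decision of Self-Similar Simplex Subdivisions\\ Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\noindent\small{\bf Abstract}
A finite set of normalized substitution matrices that subdivides the simplex $\T_n$ generates a self-similar sequence of subdivisions. Hou and Xu stated that this sequence converges if and only if the first subdivision splits every edge of $\T_n$. This paper shows that both implications fail, and that deciding convergence is PSPACE-complete when $n$ is part of the input. The hardness holds even if the subdivision is a simplicial complex at every level. The number of levels for which a convergent sequence can keep a cell joining two disjoint faces of $\T_n$ is determined up to an additive $O(n^4)$; it is asymptotic to $3^n\sqrt{3/(\pi n)}$. Convergence is also shown to be necessary for successive substitution to certify all positive definite forms, and one explicit quadratic form serves as a test. Hence the completeness of this method of proving inequalities is itself PSPACE-complete to decide.}

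\section{Introduction}

A common way to prove that a form is nonnegative on a simplex is to subdivide the simplex until the form has nonnegative coefficients on every cell. This idea underlies Yang's successive difference substitution \cite{Yang}, its weighted version due to Yao \cite{Yao}, the copositivity test of Bundfuss and D\"ur \cite{BD}, and a recent disjunctive Positivstellensatz \cite{ADHS}. It succeeds on positive definite forms when the diameters of the cells tend to zero. Dickinson \cite{Di} showed that this property is delicate for partition rules that vary from step to step.

Hou and Xu \cite{HX} considered an arbitrary self-similar rule, given by a finite set $L$ of normalized matrices. They proved that if the diameters tend to zero, successive $L$-substitution certifies every positive definite form and refutes every indefinite one. To recognize the admissible rules they gave an edge criterion \cite[Theorem 2.2]{HX}: the diameters tend to zero exactly when no edge of $\T_n$ is an edge of a first-level cell.

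The same question can be asked of any finite set of stochastic matrices, without requiring that they subdivide anything. There it is classical. Wolfowitz \cite{Wo} and Paz \cite{Paz} reduced it to the zero patterns of products, and products of length $(3^n-2^{n+1}+1)/2$ suffice. This bound is sharp (see \cite{CHJ}), and Blondel and Olshevsky \cite{BO} proved the problem NP-hard. These lower bounds do not apply to subdivisions, whose matrices must be invertible and whose cells must fill $\T_n$ without overlap. The edge criterion would mean that these geometric constraints make the problem easy.

This paper shows that they do not, even for subdivisions that are simplicial complexes at every level. Convergence is PSPACE-complete (Theorem \ref{pspace}). Thus no criterion that can be checked in polynomial time replaces the edge criterion, unless $\mathrm{P}=\mathrm{PSPACE}$. Unconditionally, a convergent rule can keep cells of full $\ell_1$-diameter for about $3^n\sqrt{3/(\pi n)}$ levels, and no longer (Theorem \ref{depth}). Both results come from a construction of subdivisions that act in a prescribed way on pairs of disjoint faces. Only normalized substitutions are treated.

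Section 2 fixes the notation. Section 3 gives a correct criterion for convergence and relates it to termination. Section 4 contains the construction, and Section 5 applies it to the number of levels. Section 6 gives a decision algorithm and proves PSPACE-completeness. Section 7 lists examples, including counter-examples to both halves of the edge criterion.

\section{Self-similar subdivisions and substitution sets}

Let $n\ge2$, $[n]=\{1,\dots,n\}$ and $\T_n=\{x\in\mathbb{R}^n_+:\sum x_i=1\}$, with vertices $e_1,\dots,e_n$. The support of a point is the set of indices of its nonzero coordinates. For $S\subset[n]$, the face $\T_S$ consists of the points of $\T_n$ with support in $S$. A simplex is \emph{full in} $\T_S$ if it lies in $\T_S$ and has the same dimension as $\T_S$.

\begin{definition}
A \emph{substitution set} is a finite set $L$ of invertible nonnegative $n\times n$ matrices with column sums $1$, such that the simplexes $A\T_n$, $A\in L$, cover $\T_n$ and have disjoint interiors. Let $L^m$ be the set of products of $m$ members of $L$. The simplexes $B\T_n$, $B\in L^m$, are the \emph{cells of level $m$}. The set $L$ is \emph{convergent} if their maximal diameter tends to $0$ as $m\to\infty$.
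\end{definition}

The vertices of $B\T_n$ are the columns of $B$. So $L$ records a subdivision together with an order of the vertices of each cell.

\begin{definition}
A triangulation of $\T_n$, that is, a simplicial complex with union $\T_n$, is \emph{balanced} if its vertices are colored by $[n]$ so that every cell carries all $n$ colors. Each cell then gives a matrix whose $i$-th column is its vertex of color $i$. The resulting substitution set is also called balanced.
\end{definition}

The weighted difference substitutions, which come from the barycentric subdivision, form a balanced set.

\begin{lemma}
If $L$ is balanced, then the cells of each level form a simplicial complex.
\end{lemma}
\begin{proof}
Suppose that $A\T_n$ and $A'\T_n$ meet in a face with color set $S$. Then $A$ and $A'$ agree on $\T_S$ and map it onto this face. Hence the images under $A$ and $A'$ of any triangulation of $\T_n$ agree on it. Now use induction on the level.
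\end{proof}

\begin{definition}
For a form $F$, let $\mathrm{SLS}^{(m)}(F)=\{F(Bx):B\in L^m\}$. Following \cite{HX}, the sequence $\{\mathrm{SLS}^{(m)}(F)\}_{m=1}^\infty$ is \emph{positively terminating} if, for some $m$, all members of $\mathrm{SLS}^{(m)}(F)$ have nonnegative coefficients. The form $F$ is \emph{positive definite} if $F>0$ on $\T_n$.
\end{definition}

\section{Convergence and termination}

\begin{definition}
An edge is \emph{long} if its ends have disjoint supports, or equivalently if it has the maximal $\ell_1$-length $2$. The \emph{depth} $h(L)$ is the least $m$ such that no cell of level $m$ has a long edge. If there is no such $m$, then $h(L)=\infty$.
\end{definition}

For a product $A$ of members of $L$ and for $S\subset[n]$, put
\[
A^\sharp S=\{i: Ae_i\in\T_S\}.
\]
This operation takes disjoint sets to disjoint sets, and $A^\sharp\emptyset=\emptyset$.

\begin{definition}
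The nodes of the \emph{face graph} of $L$ are the ordered pairs $(S,S')$ of disjoint nonempty subsets of $[n]$. For each $A\in L$ there is an arc $(S,S')\to(A^\sharp S,A^\sharp S')$, provided that both new sets are nonempty. An arc is \emph{tight} if it preserves the sizes of both sets. The \emph{mirror image} of an arc is obtained by exchanging the two sets in each of its nodes; it is again an arc.
\end{definition}

\begin{lemma}\label{graph}
(1) For $S\ne\emptyset$ we have $|A^\sharp S|\le|S|$, with equality iff $A\T_n\cap\T_S$ is full in $\T_S$. In particular, all arcs of a cycle are tight.

(2) Level $m$ has a long edge iff the face graph has a walk with $m$ arcs. Thus $h(L)$ is the supremum of the number of nodes in a walk.
\end{lemma}
\begin{proof}
The intersection $A\T_n\cap\T_S$ is spanned by the columns indexed by $A^\sharp S$. These are linearly independent, which gives (1).

By nonnegativity, $(AB)^\sharp S=B^\sharp(A^\sharp S)$. A cell $B\T_n$ has a long edge iff $B^\sharp S$ and $B^\sharp S'$ are nonempty for some disjoint $S,S'$. This gives (2).
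\end{proof}

Consider the quadratic form
\[
F_n=2n\sum_{i=1}^n x_i^2-\Big(\sum_{i=1}^n x_i\Big)^2,
\]
which is at least $1$ on $\T_n$. In the next theorem, the equivalence of (1)--(3) is the classical criterion \cite{Wo,Paz} in geometric language, and (1)$\Rightarrow$(4) is proved in \cite[Section 4]{HX}. The short proofs are included.

\begin{theorem}\label{criterion}
For a substitution set $L$ the following are equivalent.
\begin{enumerate}
\item[(1)] $L$ is convergent.
\item[(2)] $h(L)<\infty$.
\item[(3)] The face graph of $L$ has no cycle (a loop counts as a cycle).
\item[(4)] $\{\mathrm{SLS}^{(m)}(F)\}_{m=1}^\infty$ is positively terminating for every positive definite form $F$.
\item[(5)] $\{\mathrm{SLS}^{(m)}(F_n)\}_{m=1}^\infty$ is positively terminating.
\end{enumerate}
Moreover, the sequence in (5) cannot terminate before level $h(L)$.
\end{theorem}
\begin{proof}
Lemma \ref{graph} gives (2)$\Leftrightarrow$(3), and (4)$\Rightarrow$(5) is clear.

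(2)$\Rightarrow$(1). Let $2\kappa$ be the largest $\ell_1$-diameter at level $h=h(L)$, so that $\kappa<1$. A vector $v$ with coordinate sum $0$ equals $\frac12\|v\|_1(p-q)$ for some $p,q\in\T_n$. Hence $\|Bv\|_1\le\kappa\|v\|_1$ for $B\in L^h$. The cells of level $kh$ therefore have $\ell_1$-diameter at most $2\kappa^k$.

(1)$\Rightarrow$(4). Let $F$ have degree $d$ and symmetric multilinear form $\tilde F$. Each coefficient of $F(Bx)$ is a positive multiple of $\tilde F(v_1,\dots,v_d)$, where the $v_i$ are vertices of $B\T_n$. By uniform continuity, these values are positive on all sufficiently small cells.

(5)$\Rightarrow$(2). If columns $i$ and $j$ of $B$ have disjoint supports, then the coefficient of $x_ix_j$ in $F_n(Bx)$ is $-2$. This also proves the last assertion.
\end{proof}

Under a symmetry assumption, the first level does decide convergence.

\begin{corollary}
If the face graph has no tight arc, then $h(L)\le n-1$. If $L$ is closed under permutations of rows, then $L$ is convergent iff there is no tight arc.
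\end{corollary}
\begin{proof}
Without tight arcs, $|S|+|S'|$ strictly decreases along a walk and lies between $2$ and $n$. If $A$ gives a tight arc $(S,S')\to(U,U')$, a permutation of its rows taking $S$ to $U$ and $S'$ to $U'$ gives a loop at $(U,U')$.
\end{proof}

The edge criterion excludes only the tight arcs with $|S|=|S'|=1$.

\section{Subdivisions with prescribed long edges}

This section completes a family of disjoint simplexes to a balanced triangulation with no further long edges. The first lemma is a standard extension fact.

\begin{lemma}\label{extend}
Any pairwise disjoint rational simplexes $\Theta_1,\dots,\Theta_s\subset\T_n$ are simplexes of some rational triangulation of $\T_n$.
\end{lemma}
\begin{proof}
Choose pairwise disjoint rational convex polytopes $N_j\subset\T_n$ such that $N_j$ is a neighborhood of $\Theta_j$ in $\T_n$. Take a rational triangulation of $\T_n$ in which all faces of all $N_j$ are subcomplexes. Keep its part in the closure of $\T_n\setminus\bigcup N_j$. This part meets $N_j$ in a union of facets of $N_j$ that miss $\Theta_j$.

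The upper faces of $\operatorname{conv}((N_j\times\{0\})\cup(\Theta_j\times\{1\}))$ project to a polyhedral subdivision of $N_j$. Its members include $\Theta_j$ and the facets just mentioned. Go through its members in order of increasing dimension. Leave alone the vertices, the faces of $\Theta_j$ and the members already triangulated. Cone each other member from a rational relative interior point over its triangulated boundary.
\end{proof}

The coloring step in the next proof is a known device for extending vertex colorings by subdivision \cite{IJ,Wi}. What is needed here is that it creates no long edge.

\begin{lemma}\label{complete}
Let $\Theta_1,\dots,\Theta_s$ be pairwise disjoint simplexes of a rational triangulation $\Delta$ of $\T_n$. Suppose that the vertices of each $\Theta_j$ have distinct colors from $[n]$, and fix a color $c_1$. Then $\Delta$ has a balanced rational subdivision that contains every $\Theta_j$ with its colors and has the following properties.
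\begin{enumerate}
\item[(a)] No simplex has vertices in two different $\Theta_j$.
\item[(b)] Every long edge lies in some $\Theta_j$.
\item[(c)] A simplex that is full in a face of $\T_n$ either lies in some $\Theta_j$ or has a vertex of color $c_1$.
\end{enumerate}
For fixed $n$, it can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $\K$ consist of the $\Theta_j$ and their faces. Take the barycentric subdivision of $\Delta$ relative to $\K$. Each of its simplexes is spanned by some $\sigma\in\K$, possibly empty, and the barycenters of a chain $\tau_1\subset\dots\subset\tau_r$ of members of $\Delta\setminus\K$ containing $\sigma$. Hence (a) holds. The ends of an edge outside $\K$ have nested supports, so (b) holds.

List the colors as $c_1,\dots,c_n$, and regard the vertices outside $\K$ as uncolored. For $i=1,\dots,n$ perform the following round. Give the color $c_i$ to all uncolored vertices. Then split, one after another, all edges with both ends colored $c_i$. Splitting an edge means cutting every simplex that contains it at the midpoint of the edge. The midpoints are left uncolored.

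Each new edge has an uncolored end, so the round terminates and leaves no edge with equally colored ends. No edge of $\K$ is split. By (a), a split edge has an end outside $\K$, and this end was colored in the current round. Splitting preserves (a). It also preserves (b). Indeed, if the edge from the midpoint of $uv$ to a vertex $y$ is long, then $uy$ and $vy$ were long edges. This puts both $u$ and $v$ in $\K$, which is impossible.

When a simplex is split, each half keeps all the colors of that simplex. Property (c) holds as soon as $c_1$ has been assigned, and so it holds at the end.

We claim that after round $i$, every cell with an uncolored vertex carries the colors $c_1,\dots,c_i$. Such a cell is a piece of a cell that was split in round $i$. That cell had an uncolored vertex before the round, so by induction it carried $c_1,\dots,c_{i-1}$. It also received $c_i$, and its pieces keep all these colors. This proves the claim.

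Consequently no edge is split in round $n$, since a cell containing it would have $n+1$ vertices. So all vertices end up colored, and each cell has $n$ distinct colors.

The first subdivision multiplies the number of cells by at most $n!$, and each round by at most $2^{n-1}$. Each vertex arises from those of $\Delta$ by at most $n$ stages of averaging. This gives the time bound.
\end{proof}

By Lemma \ref{graph}, sizes cannot increase along an arc. For arcs that start at two faces of positive dimension, this turns out to be the only restriction.

\begin{theorem}\label{realize}
Let $(S_j,S_j')$ and $(U_j,U_j')$, $j=1,\dots,s$, be pairs of disjoint nonempty subsets of $[n]$ with
\[
|S_j|\ge\max(2,|U_j|),\qquad |S_j'|\ge\max(2,|U_j'|).
\]
Then there is a balanced rational substitution set whose face graph contains all arcs $(S_j,S_j')\to(U_j,U_j')$, and in which every tight arc is one of these or its mirror image.
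\end{theorem}
\begin{proof}
First choose rational points $p_j,p_j'$ with supports exactly $S_j,S_j'$, such that the segments $p_jp_j'$ are pairwise disjoint. To see that this is possible, suppose that the earlier segments have been chosen. Their interior points have supports of size at least $4$. So they meet each of $\T_{S_j}$ and $\T_{S_j'}$ in a set of smaller dimension than that face, and generic $p_j,p_j'$ avoid them. An interior point of $p_jp_j'$ determines the pair $(p_j,p_j')$. Hence the pairs whose open segment meets an earlier segment form a set of dimension at most $1$. The set of all pairs has dimension at least $2$, so a generic pair will do.

Near $p_j$ choose $|U_j|$ affinely independent rational points with support $S_j$, and color them by $U_j$. Do the same near $p_j'$, with $S_j'$ and $U_j'$. The two groups span a simplex $\Theta_j$. If the points are close enough to $p_j$ and $p_j'$, the $\Theta_j$ are pairwise disjoint. Apply Lemmas \ref{extend} and \ref{complete}.

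Suppose that a cell meets disjoint faces $\T_S$ and $\T_{S'}$ in nonempty simplexes $\tau$ and $\tau'$. Every edge between $\tau$ and $\tau'$ is long. By (a) and (b), both lie in a single $\Theta_j$. Comparing supports shows that their vertices lie in opposite groups of $\Theta_j$.

It follows that a cell containing $\Theta_j$ has no further vertices in $\T_{S_j}$ or $\T_{S_j'}$. So it gives the $j$-th prescribed arc. For a tight arc, $\tau$ and $\tau'$ are full in $\T_S$ and $\T_{S'}$. Then $\{S,S'\}=\{S_j,S_j'\}$, and counting vertices shows that $\tau$ and $\tau'$ exhaust the two groups. The arc is therefore the $j$-th prescribed arc or its mirror image.
\end{proof}

\section{Depth of convergent subdivisions}

How long can a convergent sequence keep a long edge? Put
\[
H_n(r)=\sum_{k=r}^n\binom nk\binom{k}{\lfloor (k-1)/2\rfloor}.
\]

\begin{theorem}\label{depth}
Every convergent substitution set on $\T_n$ has $h(L)\le H_n(2)$. For $n\ge5$ there is a convergent balanced rational substitution set with $h(L)\ge H_n(5)$. The two bounds differ by $O(n^4)$, and both are asymptotic to $3^n\sqrt{3/(\pi n)}$.
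\end{theorem}
\begin{proof}
Let $L$ be convergent, and consider a walk in its face graph. It repeats no node. Nor does it contain both $(S,S')$ and $(S',S)$, since the part between them, followed by its mirror image, would be a cycle. So its nodes are distinct as unordered pairs.

Neither size increases along the walk. Hence all its nodes with $|S|+|S'|=k$ have the same sizes $(a,b)$. The number of unordered pairs of these sizes is $\binom nk\binom kb$ if $a\ne b$, and half of this if $a=b$. In both cases it is at most $\binom nk\binom k{\lfloor(k-1)/2\rfloor}$. Summing over $k$ gives the upper bound.

For the lower bound, put $b_k=\lfloor(k-1)/2\rfloor$ and $a_k=k-b_k$. Both are nondecreasing in $k$, and $a_k>b_k\ge2$ for $k\ge5$. List all pairs of sizes $(a_n,b_n)$, then all pairs of sizes $(a_{n-1},b_{n-1})$, and so on down to $k=5$. The list has $H_n(5)$ members, distinct as unordered pairs. Apply Theorem \ref{realize} to the arcs joining consecutive members. Every tight arc moves forward in the list or in its mirror image, so there is no cycle. The set is convergent by Theorem \ref{criterion}, and $h(L)\ge H_n(5)$ by Lemma \ref{graph}.

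The terms with $k\le4$ contribute $O(n^4)$. Finally, $2^{-k}\binom{k}{b_k}\sim\sqrt{2/(\pi k)}$, and the weights $3^{-n}2^k\binom nk$ form a binomial distribution with mean $2n/3$ and exponentially small tails. This gives the asymptotic formula.
\end{proof}

\section{Decision of convergence}

Lemma \ref{graph} and Theorem \ref{criterion} give the following algorithm. After $m$ passes, $V$ is the set of nodes that start a walk with $m$ arcs.

\medskip\noindent\textbf{Algorithm (CONV)}\\
Input: a substitution set $L$, as a list of rational matrices.\\
Output: ``convergent'' together with $h(L)$, or ``not convergent''.\\
step1: Let $V$ be the set of all nodes of the face graph, and let $m=0$.\\
step2: Let $V'$ be the set of nodes that have an arc into $V$. Increase $m$ by $1$.\\
step3: If $V'=\emptyset$, output ``convergent'' and $m$. If $V'=V$, output ``not convergent''. Otherwise replace $V$ by $V'$ and go to step2.
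\medskip

The running time is $2^{O(n)}$ times a polynomial in the input size, so it is polynomial for fixed $n$. The main theorem concerns variable $n$.

\begin{theorem}\label{pspace}
Given $n$ and a substitution set $L$ on $\T_n$, as a list of rational matrices, it is PSPACE-complete to decide whether $L$ is convergent. This remains true for balanced substitution sets.
\end{theorem}

Theorem \ref{realize} does not suffice for this, because it gives no polynomial bound on the number of cells. We shall apply Lemma \ref{complete} only inside a four-dimensional face, and reach the other vertices by trisecting edges.

\subsection{Shift registers}

\begin{definition}
A \emph{register} consists of an integer $\ell\ge2$ and a nonempty list of patterns $u_\ell\cdots u_1u_0$ over $\{0,1,*\}$, with $u_\ell,u_0\ne*$. A \emph{run} is an infinite binary sequence $(x_t)_{t\ge0}$ such that, for each $t\ge\ell$, the window $x_{t-\ell}\cdots x_t$ matches one of the patterns. Here $*$ matches either bit.
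\end{definition}

The next lemma is a routine simulation.

\begin{lemma}\label{register}
It is PSPACE-hard to decide whether a register has a run.
\end{lemma}
\begin{proof}
Take a deterministic polynomial-space machine and an input. Let $z_0$ be the initial configuration. Choose $\nu$ of polynomial size such that the machine halts within $2^\nu-1$ steps. Let $\mathrm{next}$ be a Boolean circuit that performs one step and fixes halting configurations. For bit strings $z$ of the length of a configuration, and $0\le i<2^\nu$, define
\[
f(z,i)=\begin{cases}(\mathrm{next}(z),i+1),& i<2^\nu-1,\\ (z_0,0),& i=2^\nu-1.\end{cases}
\]
Let the flag of $(z,i)$ be $0$ if $i=2^\nu-1$ and $z$ is not accepting, and $1$ otherwise. Every orbit of $f$ passes through $(z_0,0)$. So an orbit with all flags $1$ exists iff the input is accepted.

Compute $f$ and the flag by a polynomial-size circuit of fan-in at most two, with wires $y_1,\dots,y_N$ in topological order. Record one evaluation as the block
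\[
1\,1\,0\,y_1\,0\,y_2\,0\cdots y_N\,0
\]
of length $P=2N+3$, and record an orbit as a sequence of blocks. An input wire copies an output wire of the preceding block. Thus each wire value is a fixed function of at most two bits that precede it by less than $2P$ places.

Put $\ell=2P$. For each of the $P$ possible positions of the last letter within a block, form the pattern that prescribes all constant letters of the window. If the last letter is a wire, replace this pattern by the at most four patterns that also prescribe its arguments and its correct value. Omit those that set the flag to $0$. If a pattern begins with $*$, replace it by the two patterns beginning with $0$ and $1$.

An orbit with all flags $1$ gives a run. Conversely, consider a run. Consecutive windows share $2P$ letters, and in a window matching a pattern the word $11$ occurs exactly at the beginnings of blocks. So all windows agree on the division into blocks. From some block on, the run therefore records an orbit with all flags $1$.
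\end{proof}

\subsection{The subdivision of a register}

Let a register with $s$ patterns be given. Put $n=2\ell+3$, and index the coordinates by $K\cup D$, where
\[
K=\{\alpha,\beta,\gamma,(0,\ell),(1,\ell)\},\qquad D=\{(b,i): b\in\{0,1\},\ 1\le i<\ell\}.
\]
Let $\pi$ be the permutation that fixes $\alpha,\beta,\gamma$, sends $(b,i)$ to $(b,i+1)$ for $i<\ell$, and sends $(b,\ell)$ to $(b,1)$. For the $j$-th pattern $u_\ell\cdots u_0$ put
\[
a_j=u_\ell,\qquad b_j=u_0,\qquad G_j=\{(b,i)\in D: u_i=1-b\}.
\]
The state of the register before it writes $x_t$ will be represented by the pair
\begin{equation}\label{state}
S_t=\{\alpha,\beta\},\qquad S_t'=\{\gamma\}\cup\{(x_{t-i},i):1\le i\le\ell\}.
\end{equation}
In this notation, the window ending at $t$ matches the $j$-th pattern iff
\begin{equation}\label{match}
x_{t-\ell}=a_j,\qquad x_t=b_j,\qquad G_j\cap S_t'=\emptyset.
\end{equation}

\emph{Step 1.} Let $I_j$ and $J_j$ be the segments with parameter interval $[\frac{2j-1}{2s+1},\frac{2j}{2s+1}]$ on the edges $\T_{\{\alpha,\beta\}}$ and $\T_{\{\gamma,(a_j,\ell)\}}$, respectively. Let $\Theta_j$ be the tetrahedron that they span. These tetrahedra are pairwise disjoint: a point of $\Theta_j$ either lies in $J_j$, or determines $j$ by the ratio of its coordinates $\alpha$ and $\beta$. Color the ends of $I_j$ by $\alpha,\beta$, and the ends of $J_j$ by $\gamma,(b_j,\ell)$.

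Cut $\T_K$ successively at the ends of all these segments. At most three edges are cut, so there are at most $(2s+1)^3$ cells. The three-dimensional face containing $\Theta_j$ contains only two of these edges, and they are opposite. Hence $\Theta_j$ is a simplex of the triangulation. Apply Lemma \ref{complete} to $\T_K$, with color set $K$ and $c_1=\alpha$, and call the result $\Delta_K$.

The faces of $\Theta_j$ that are full in a face of $\T_K$ are $I_j$, $J_j$ and $\Theta_j$. Together with (c), this gives:
\begin{equation}\label{home}
\text{every simplex of $\Delta_K$ that is full in a face of $\T_K$ carries the color $\alpha$ or $\gamma$.}
\end{equation}

\emph{Step 2.} Join every cell of $\Delta_K$ with the whole face $\T_D$, and color $e_d$ by $d$ for $d\in D$. This is a balanced triangulation of $\T_n$. Call its cells \emph{coarse}.

\emph{Step 3.} Let $w_j$ be the end of $I_j$ colored $\alpha$. For each $j$ and each $d\in G_j$ in turn, trisect the edge $w_je_d$. Color $(2w_j+e_d)/3$ by $d$, and color $(w_j+2e_d)/3$ by $\alpha$.

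The colors along the trisected edge are $\alpha,d,\alpha,d$. So a simplex containing this edge is replaced by three simplexes with the same color set, and exactly one of them contains $w_j$. By (a), a coarse cell contains at most one $w_j$. If it contains $w_j$, it is therefore cut into $2|G_j|+1$ pieces in all. Exactly one piece contains $w_j$, and we call it the \emph{main piece}. It arises from the coarse cell by replacing $e_d$ with $(2w_j+e_d)/3$ for every $d\in G_j$.

\emph{Step 4.} For each cell of the final triangulation, place its vertex of color $c$ in column $\pi(c)$. The matrices obtained form a balanced substitution set $L$. Since $|K|=5$, the whole construction takes polynomial time.

\begin{lemma}\label{simulate}
The set $L$ is not convergent iff the register has a run.
\end{lemma}
\begin{proof}
Suppose that $(x_t)$ is a run, and define $(S_t,S_t')$ by (\ref{state}) for $t\ge\ell$. Let the window ending at $t$ match the $j$-th pattern. Take the main piece of a coarse cell containing $\Theta_j$. It contains $I_j$ and $J_j$. By (\ref{match}), it also contains $e_d$ for all $d\in S_t'\cap D$. By Lemma \ref{graph}(1), it has no other vertices in $\T_{S_t}$ or $\T_{S_t'}$. So it gives an arc from $(S_t,S_t')$ to
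\[
\Big(\{\alpha,\beta\},\ \pi\big(\{\gamma,(b_j,\ell)\}\cup(S_t'\cap D)\big)\Big)=(S_{t+1},S_{t+1}').
\]
Thus the face graph has an infinite walk, and $L$ is not convergent.

Conversely, suppose that $L$ is not convergent. Then the face graph has a periodic walk $(S_t,S_t')_{t\in\mathbb{Z}}$, all of whose arcs are tight. Let $C_t$ be a cell giving the $t$-th arc. It meets $\T_{S_t}$ and $\T_{S_t'}$ in full simplexes. So does the coarse cell containing it, and with the same color sets, because trisection preserves the color set of a simplex. Write this coarse cell as the join of $\sigma_t\in\Delta_K$ with $\T_D$, and put
\[
\tau_t=\sigma_t\cap\T_{S_t\cap K},\qquad \tau_t'=\sigma_t\cap\T_{S_t'\cap K}.
\]
Each of these is full in the indicated face whenever that face is nonempty. If $c(\tau)$ denotes the color set of $\tau$, then
\begin{equation}\label{evolve}
S_{t+1}=\pi\big(c(\tau_t)\cup(S_t\cap D)\big),\qquad
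S_{t+1}'=\pi\big(c(\tau_t')\cup(S_t'\cap D)\big).
\end{equation}

We first show that the walk has the form (\ref{state}). Under (\ref{evolve}), every element of $D$ moves into $K$ in fewer than $\ell$ steps. So $S_t\cap K\ne\emptyset$ for some $t$. By (\ref{home}), $S_{t+1}$ then contains $\alpha$ or $\gamma$. By induction and periodicity, $S_t\cap K\ne\emptyset$ for all $t$. The same holds for $S_t'$.

Thus $\tau_t$ and $\tau_t'$ are nonempty, and all edges between them are long. By (a) and (b), they lie in one tetrahedron $\Theta_j$, where $j=j(t)$. Being full in disjoint faces, they are $I_j$ and $J_j$ in some order. Passing to the mirror image if necessary, assume that $\tau_0=I_{j(0)}$. If $\tau_t=I_{j(t)}$, then $\alpha\in S_{t+1}$, and hence $\tau_{t+1}=I_{j(t+1)}$. Therefore, for all $t$,
\begin{equation}\label{head}
S_t\cap K=\{\alpha,\beta\},\qquad S_t'\cap K=\{\gamma,(a_{j(t)},\ell)\}.
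\end{equation}

By (\ref{evolve}), $(b,i)\in S_t$ iff $(b,\ell)\in S_{t+\ell-i}$, and likewise for $S_t'$. So (\ref{head}) shows that $S_t=\{\alpha,\beta\}$, and that $S_t'$ contains exactly one of $(0,i)$ and $(1,i)$ for each $i$. Define $x_t=b_{j(t)}$. Then $(x_t,1)\in S_{t+1}'$ by (\ref{evolve}). Hence (\ref{state}) holds, and $x_{t-\ell}=a_{j(t)}$.

It remains to verify the last condition in (\ref{match}) for $j=j(t)$. The cell $C_t$ meets $\T_{\{\alpha,\beta\}}$ in a segment. This segment is $I_j$, because Step 3 adds no vertex in $\T_K$. So $C_t$ contains $w_j$ and is a main piece. For $d\in G_j$, its vertex of color $d$ has $\alpha$ in its support, and hence lies outside $\T_{S_t'}$. Thus $\pi(d)\notin S_{t+1}'$, and (\ref{evolve}) gives $d\notin S_t'$. Every window matches a pattern, so $(x_t)_{t\ge0}$ is a run.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pspace}]
A node of the face graph is described by $2n$ bits, and its successors can be computed in polynomial time. So a cycle can be guessed one arc at a time in polynomial space. By Savitch's theorem $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{Sa}, non-convergence is in PSPACE. By Lemmas \ref{register} and \ref{simulate}, it is PSPACE-hard for balanced sets. The class PSPACE is closed under complement.
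\end{proof}

Combining Theorems \ref{criterion} and \ref{pspace} gives the following.

\begin{corollary}
Given $n$ and a balanced rational substitution set on $\T_n$, it is PSPACE-complete to decide whether successive substitution terminates positively on all positive definite forms. The same is true for the single form $F_n$.
\end{corollary}

\section{Examples}

Matrices are written as lists of columns.

\medskip
\textbf{Example 1.} The edge criterion is not sufficient. In $\T_3$ put
\[
a=(0,\tfrac23,\tfrac13),\quad b=(0,\tfrac13,\tfrac23),\quad c=(\tfrac12,\tfrac12,0),\quad d=(\tfrac12,0,\tfrac12).
\]
The five matrices
\[
(e_1,a,b),\quad(e_1,a,c),\quad(e_2,a,c),\quad(e_1,d,b),\quad(e_3,d,b)
\]
form a balanced substitution set that splits all three edges of $\T_3$. The first matrix $A$ fixes $e_1$ and $(0,\frac12,\frac12)$. So every cell $A^m\T_3$ contains a median of $\T_3$. The set is not convergent, and it never certifies the positive definite form $F_3$.

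The proof of \cite[Theorem 2.2]{HX} assumes that the maximal diameter shrinks by the same ratio at every level. This can fail when the maps are not similarities.

\medskip
\textbf{Example 2.} The edge criterion is not necessary. Let $v=(0,\frac12,\frac12)$ and
\[
L=\{(v,e_1,e_2),\ (v,e_1,e_3)\}.
\]
This is the familiar newest vertex bisection, and its first level leaves the edges $e_1e_2$ and $e_1e_3$ unsplit. Give $\T_3$ the metric of an isosceles right triangle with the right angle at $e_1$. Then both maps are similarities of ratio $1/\sqrt2$, so $L$ is convergent.

\medskip
\textbf{Example 3.} For $n=10$ we have $H_{10}(5)=13860$ and $H_{10}(2)=15105$. Hence some balanced substitution set in ten variables certifies every positive definite form, yet needs at least $13860$ successive substitutions to certify
\[
20\sum_{i=1}^{10}x_i^2-\Big(\sum_{i=1}^{10}x_i\Big)^2\ge0.
\]
On the other hand, a substitution set in ten variables that still has a long edge at level $15105$ never certifies this inequality.

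\end{document}
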